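# The Value of Underflow in Matching with Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Huang's model of matching with queues, reward depends on the amount of work actually completed, which is less than the offered service when a task queue underflows. The algorithms proposed for the model avoid underflow. We ask what underflow is worth, and how much backlog is needed to collect that worth. With concave rewards, avoiding it can lose an arbitrarily large factor of the optimal utility. For $N$ task queues, i.i.d. states, finite action sets and nondecreasing Lipschitz rewards, we give an algorithm that comes within $O(\epsilon+\delta_r+\delta_z)$ of the true optimum with buffers of size $\tilde O(\epsilon^{-(N+2)})$, where $\delta_r$ and $\delta_z$ are the errors in the estimated rewards and state distribution. The exponent is optimal up to an additive constant: for $N\ge5$ and each small $\epsilon$, some system with bounded parameters forces average backlog $\Omega(\epsilon^{-(N-4)})$ on every $\epsilon$-optimal policy, even with perfect information. For each integer $p\ge2$, one fixed system with $2p+2$ task queues has optimal backlog $\Theta(\epsilon^{-p})$. Finally, when $N$ is part of the input, it is undecidable whether the optimal utility exceeds a given rational number.

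## I. Introduction

Huang [1] studies an operator who matches stored resources to stored tasks. A matching offers service $\mu_n$ to task queue $n$. If that queue holds $Q_n$ tasks, then $\min(Q_n,\mu_n)$ are completed, and the reward is a nondecreasing function of this amount. The algorithm $\mathtt{LRAM}$ of [1] serves a queue only when it can fill the whole batch. Its analysis compares it with a static program in which every batch is full, and gives an $O(\epsilon)$ gap with $O(1/\epsilon)$ backlog when rewards are known.

Under diminishing returns, however, a partial batch earns more per task than a full one. The operator then has a reason to keep a queue nearly empty, and the usual reasons to keep it stocked. The static program does not see this conflict, and it is not an upper bound on the optimal utility (Proposition 1). This paper studies the utility–backlog tradeoff relative to the true optimum.

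Two difficulties arise. There is no static program to compare with, so the usual drift argument has no starting point. Also, a good policy may alternate between stocking and emptying different queues on many nested time scales, so it is not clear that any explicit buffer size suffices.

When utility does not depend on backlog, Lyapunov methods give $O(1/\epsilon)$ backlog for any fixed number of queues [2], including under no-underflow constraints [3]. Sharper analyses of particular models give orders $\epsilon^{-1/2}$ or $\log(1/\epsilon)$ [4]–[6]. Batch-service control [7] treats partial batches at one queue. Recharging bandits [8] have rewards concave in an accumulated quantity, but each play resets that quantity. We know of no earlier backlog bound relative to the true optimum of the model in [1].

The closest ideas come from other areas. Baumann et al. [9] show that mixing ordinary and saturating decrements lets a counter system simulate zero tests, and Gamarnik [10] embeds counter machines in constrained random walks. Our lower bounds use such an embedding, in a setting where any test may be violated at a bounded price. Nested loops are a familiar source of polynomial growth in counter systems [11]. Our upper bound combines Rackoff's induction, which ignores a counter once it is large [12], with the use of concentration and Carathéodory's theorem in Alexander's work on subadditive functions [13].

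Our contributions are the following.

1. We prove that a plan for moving between two states of the system can be shrunk to any smaller scale, with an additive overhead polynomial in $1/\epsilon$. For nondecreasing Lipschitz rewards, this yields a learning-aided algorithm with $\tilde O(\epsilon^{-(N+2)})$ buffers (Theorem 1).
2. We show that every integer $p\ge2$ is the exact backlog exponent of a fixed system with $2p+2$ task queues (Theorem 2). When the system may depend on $\epsilon$, the worst-case exponent is at least $N-4$ (Theorem 3).
3. We show that exact comparison of the optimum with a rational number is undecidable (Theorem 4). Hence no linear program computable from the data can replace the static program in general.

Sections II and III give examples and the model, Section IV the algorithm, and Section V the results. The main proofs are in the appendices.

## II. Motivating Examples

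**Ride sharing.** A shuttle takes everyone waiting, up to its capacity. Riders value an uncrowded trip more, so total satisfaction is concave in the load.

**Online advertising.** An impression is charged the smaller of its price and the advertiser's balance, but it is displayed in full.

**Inventory.** A customer takes the requested amount, or the whole stock if that is smaller, and values the first units most.

In each case the operator chooses what to offer, and the backlog determines what is completed.

## III. System Model

### A. Tasks and Resources

There are $N$ task queues $Q_n$ and $M$ resource queues $H_m$, initially empty. The states $z(t)$ are i.i.d. with law $\pi$ on a finite set. State $z$ brings $A_n(z)\in[0,A_{\max}]$ tasks and $e_m(z)\in[0,h_{\max}]$ resources.

After seeing $z(t)$, the operator admits $R_n(t)\in[0,A_n]$ tasks and $h_m(t)\in[0,e_m]$ resources. It also picks a matrix $b(t)$ from a finite set $\mathcal B_{z(t)}\subset[0,b_{\max}]^{M\times N}$, subject to $\sum_n b_{mn}(t)\le H_m(t)$. This offers service $\mu_n(z,b)\in[0,\mu_{\max}]$, of which $\tilde\mu_n=\min(Q_n,\mu_n)$ is used:
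$$Q_n(t+1)=Q_n(t)-\tilde\mu_n(t)+R_n(t),\qquad H_m(t+1)=H_m(t)-\sum_n b_{mn}(t)+h_m(t).$$
A task queue *underflows* when $\tilde\mu_n<\mu_n$. Resource queues may never underflow.

### B. Cost, Reward and Utility

The cost $c(z,b)\in[0,c_{\max}]$ is nondecreasing in $b$. Queue $n$ earns a reward with mean $r_n(z,\tilde\mu_n)\in[0,r_{\max}]$, nondecreasing in $\tilde\mu_n$. The utilities $U_n$ are concave, nondecreasing and $\beta$-Lipschitz on $\mathbb R_+$. To this model of [1] we add the following, assumed throughout.

**Assumption 1.** Each $r_n(z,\cdot)$ is $\beta_r$-Lipschitz on $[0,\mu_{\max}]$, where $\beta_r\ge1$. Each $\mathcal B_z$ contains the action $0$, which offers no service. ◇

Let $b_{\min}>0$ be a lower bound on the positive entries of all actions. We call
$$N,\ M,\ A_{\max},\ h_{\max},\ \mu_{\max},\ r_{\max},\ c_{\max},\ b_{\min},\ b_{\max},\ \beta,\ \beta_r$$
the *system bounds*. The letter $C$ denotes constants that depend only on them.

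A policy may use the whole history and private randomness. Its utility is
$$f_{\rm av}=\limsup_{T\to\infty}\Big[\sum_nU_n\Big(\frac1T\sum_{t<T}\mathbb E\,r_n(t)\Big)-\frac1T\sum_{t<T}\mathbb E\,c(t)\Big].$$
Its task backlog is $Q_{\rm av}=\limsup_T\frac1T\sum_{t<T}\sum_n\mathbb E\,Q_n(t)$, and $H_{\rm av}$ is defined likewise. Let $f^*_{\rm av}$ be the supremum of $f_{\rm av}$ over policies with finite backlogs. The tradeoff we study is
$$B^*(\epsilon)=\inf\{Q_{\rm av}+H_{\rm av}:\ f_{\rm av}\ge f^*_{\rm av}-\epsilon\}.$$

### C. Discussion on the Model

**Proposition 1.** For each integer $k\ge2$ there is a system with $N=M=1$ and concave reward in which $f^*_{\rm av}=1$, while every policy without task underflow has $f_{\rm av}\le1/k$. ◇

*Proof.* Take one state, $A=e=1$, $\mathcal B=\{0,1\}$, $\mu=kb$, $r(x)=\min(x,1)$, $c=0$ and $U(r)=r$. Admitting everything and serving in every slot $t\ge1$ earns $1$ per slot. Without underflow, each unit of reward consumes $k$ tasks. ∎

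The static program of [1], with randomized actions, also has value $1/k$ here, and $\mathtt{LRAM}$ never underflows [1, Appendix C]. So the utility guarantee of [1, Theorem 1] does not hold relative to $f^*_{\rm av}$ for such rewards. The step that fails is the use of the static dual as an upper bound on $f^*_{\rm av}$.

It matters that the operator cannot ration an offered batch. If it could, each partial batch would simply be another action.

## IV. Optimal Matching

### A. The Virtual System

The virtual system admits every task and records resource use without restricting it. Its state is
$$X=(q,\,W^r,\,W^c,\,W^h,\,\text{clock})\in\mathbb R^d,\qquad d=2N+M+2.$$
Given $(z,b)$, put $y_n=\min(q_n,\mu_n(z,b))$. One step adds $A_n-y_n$ to $q_n$, $r_n(z,y_n)$ to $W^r_n$, $c(z,b)$ to $W^c$, $\sum_nb_{mn}$ to $W^h_m$, and $1$ to the clock. Write $W=(W^r,W^c,W^h)$.

A *plan* consists of a deterministic horizon and a rule that chooses each action from the states $z$ seen so far. With $\bar e_m=\sum_z\pi_ze_m(z)$, define
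$$\Psi(w)=\sum_nU_n(w^r_n)-w^c-\frac{N\beta r_{\max}}{b_{\min}}\sum_m(w^h_m-\bar e_m)^+ .$$
Let $f_L$ be the maximum of $\mathbb E\,\Psi(W_L/L)$ over plans of horizon $L$ started at $X_0=0$. Backward induction computes it.

### B. The Algorithm

**Underflow-aware Reward optimAl Matching ($\mathtt{URAM}$)**, with frame length $L$:

1. **Learning.** Obtain a distribution $\hat\pi$ and $\beta_r$-Lipschitz estimates $\hat r_n(z,\cdot)$ with values in $[0,r_{\max}]$. As in [1], start the control phase with empty queues.
2. **Planning.** By backward induction, compute a plan attaining $f_L$ for $(\hat\pi,\hat r)$.
3. **Matching.** In each frame of $L$ slots, run the plan on a fresh virtual system. The frame's budget of resource $m$ is the amount $E_m$ that arrived in the previous frame (zero in the first frame). Take the planned action if the unspent budgets cover it. Otherwise *skip*, that is, take action $0$. The virtual system always takes the planned action.
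4. **Admission.** Admit as much as possible subject to $Q_n(t+1)\le LA_{\max}$ and $H_m(t+1)\le2Lh_{\max}$. ◇

The estimation errors are $\delta_z=\|\hat\pi-\pi\|_1$ and $\delta_r=\sup_{n,z,x}|\hat r_n(z,x)-r_n(z,x)|$. The latter covers partial batches, which the reward matrix of [1] omits.

## V. Performance Analysis

### A. Preliminaries

For $I\subseteq\{1,\dots,N\}$, the *$I$-system* is the virtual system with one change: for $n\notin I$ we set $y_n=\mu_n$ and allow $q_n$ to be negative. Its state space is $\mathcal X_I=\{x\in\mathbb R^d:q_n\ge0\text{ for }n\in I\}$.

We use the $\ell_1$ norm $\|\cdot\|$ with weight $\beta_r$ on the queue coordinates and weight $1$ on the others. Fix $\Delta\ge\max(1,\mu_{\max})$, depending only on the system bounds, that bounds the norm of every step. For $u\in\mathcal X_I$ and $v\in\mathbb R^d$, define
$$D_I(u,v)=\inf\big\{\mathbb E\|X_T-v\|:\ T\ge0,\text{ plans of horizon }T,\ X_0=u\big\}.$$
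Since the clock is a coordinate, $D_I$ also charges for arriving at the wrong time.

**Lemma 1.** For $u,v,w\in\mathcal X_I$:

- (a) $D_I(u,v)\le\|u-v\|$, and $D_I$ is 1-Lipschitz in each argument. The infimum is attained with $T\le2\|u-v\|$.
- (b) $D_I(u,w)\le D_I(u,v)+D_I(v,w)$.
- (c) If $q_n(w)=0$ for all $n\in I$, then $D_I(u+w,v+w)=D_I(u,v)$.
- (d) If $n\in I$ and $q_n(u)\ge2\Delta\|u-v\|$, then $D_I(u,v)=D_{I\setminus\{n\}}(u,v)$. ◇

From now on $\epsilon\in(0,1/2]$ and $\Lambda=C_0\epsilon^{-1}\log(1/\epsilon)$, where $C_0$ is sufficiently large in terms of the system bounds. In particular, $\Lambda\ge2\Delta^2$. The next lemma says that almost any displacement that occurs can also be produced on purpose.

**Lemma 2.** Run the $I$-system for $T$ slots under any nonanticipating choice of actions. For $t<T$ put
$$\xi_t=\max_{t<t'\le T}\big(D_I(X_t,X_{t'})-\epsilon(t'-t)-\Lambda\big)^+ .$$
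Then $\mathbb E\,\xi_t\le\epsilon$. ◇

**Lemma 3 (scaling).** For all $u,v\in\mathcal X_I$ and $s\in[0,1]$,
$$D_I(su,sv)\le Cs\big(D_I(u,v)+\epsilon\|u-v\|\big)+C\Lambda^{|I|+1}.\quad◇$$

*Proof.* See Appendix A for Lemmas 1 and 2, and Appendix B for Lemma 3. ∎

The last term does not depend on $\|u-v\|$. This is what lets one frame imitate a policy with arbitrarily long excursions.

### B. Queue and Utility Performance

**Theorem 1.** Let $L=\lceil\epsilon^{-(N+2)}\log^{N+1}(1/\epsilon)\rceil$. Then $\mathtt{URAM}$ is feasible, keeps $Q_n(t)\le LA_{\max}$ and $H_m(t)\le2Lh_{\max}$, and, given the estimates, achieves
$$f_{\rm av}\ge f^*_{\rm av}-C(\epsilon+\delta_r+\delta_z).$$
Moreover, $|f_L-f^*_{\rm av}|\le C\epsilon$. ◇

*Proof.* See Appendix C. ∎

With exact estimates, this gives $B^*(\epsilon)=O(\epsilon^{-(N+2)}\log^{N+1}(1/\epsilon))$. For a fixed system with rational data, only $O(L^d)$ virtual states are reachable in a frame. Its optimum can therefore be approximated within $\epsilon$ using $\mathrm{poly}(1/\epsilon)$ arithmetic operations and utility evaluations.

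### C. Necessity of Large Backlogs

The systems in the next three theorems have $M=2$, linear utilities and concave piecewise linear rewards. They satisfy Assumption 1 and the conditions of [1, Section III], and their system bounds depend only on $N$. Policies may know $\pi$ and $r$ exactly.

**Theorem 2.** For every integer $p\ge2$ there is a system with $N=2p+2$, and with integer arrivals and service rates, for which $B^*(\epsilon)=\Theta(\epsilon^{-p})$ as $\epsilon\to0$. ◇

*Proof.* See Appendices D and E. ∎

**Theorem 3.** For every $N\ge5$ there are $c_N,\epsilon_N>0$ with the following property. For each $\epsilon\in(0,\epsilon_N)$ there is a system with $N$ task queues, depending on $\epsilon$, for which $B^*(\epsilon)\ge c_N\epsilon^{-(N-4)}$. ◇

*Proof.* See Appendices D and F. ∎

Theorem 1 is uniform over systems with given system bounds. For the bounds used in Theorem 3, the worst-case exponent thus lies between $N-4$ and $N+2$.

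### D. The Exact Optimum

**Theorem 4.** Given a system with rational data and a rational number $f_0$, with $N$ part of the input, it is undecidable whether $f^*_{\rm av}>f_0$. ◇

*Proof.* See Appendices D and G. ∎

## VI. Conclusion

When rewards depend on completed work, underflow can account for almost all of the optimal utility. Buffers polynomial in $1/\epsilon$ suffice to collect it, and estimation errors cost only linearly. The worst-case degree of the polynomial is $N+O(1)$, even with perfect knowledge of the statistics. Two gaps remain. We have not determined the additive constant. For fixed systems with an even number $N\ge6$ of task queues, we place the largest exponent only between $N/2-1$ and $N+2$.

## References

[1] L. Huang, "The value-of-information in matching with queues," arXiv:1503.07975, 2015.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

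[3] L. Huang and M. J. Neely, "Utility optimal scheduling in processing networks," *Performance Evaluation*, 2011.

[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[5] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

[6] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[7] R. K. Deb and R. F. Serfozo, "Optimal control of batch service queues," *Adv. Appl. Probab.*, 1973.

[8] R. Kleinberg and N. Immorlica, "Recharging bandits," *FOCS*, 2018.

[9] P. Baumann, K. Madnani, F. Mazowiecki and G. Zetzsche, "Monus semantics in vector addition systems with states," *CONCUR*, 2023.

[10] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, 2002.

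[11] T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, D. Velan and F. Zuleger, "Efficient algorithms for asymptotic bounds on termination time in VASS," *LICS*, 2018.

[12] C. Rackoff, "The covering and boundedness problems for vector addition systems," *Theoret. Comput. Sci.*, 1978.

[13] K. S. Alexander, "Approximation of subadditive functions and convergence rates in limiting-shape results," *Ann. Probab.*, 1997.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix A – Proofs of Lemmas 1 and 2

*Proof (Lemma 1).* For $q,q',\mu\ge0$,
$$|(q-\mu)^+-(q'-\mu)^+|+|\min(q,\mu)-\min(q',\mu)|=|q-q'|.$$
Since rewards are $\beta_r$-Lipschitz, one step with a given $(z,b)$ is nonexpansive in $\|\cdot\|$. Running the same plan from two initial states therefore never increases their distance. This gives the Lipschitz claim in (a), and concatenating plans gives (b).

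Horizon $0$ has error $\|u-v\|$. A horizon $T>2\|u-v\|$ has a larger error in the clock coordinate alone. Only finitely many plans remain, which completes (a).

The increments depend on the current state only through $(q_n)_{n\in I}$, which gives (c).

For (d), let $t<T\le2\|u-v\|$. Then $q_n(t)\ge\Delta T-\mu_{\max}t\ge\mu_{\max}$. So the two systems coincide under every plan that is relevant by (a). ∎

*Proof (Lemma 2).* Condition on the history before slot $t$, and fix $k\ge1$ and $v\in\mathbb R^d$. Let $J_i(x)$ be the least value of $\mathbb E\|X_i-v\|$ over plans of horizon $i$ from $x$. It is 1-Lipschitz in $x$.

By the Bellman equation, $J_{k-i}(X_{t+i})$, $0\le i\le k$, is a submartingale. Given the past, each of its terms lies in an interval of length $2\Delta$. The Azuma–Hoeffding inequality gives
$$\Pr\{\|X_{t+k}-v\|\le J_k(X_t)-a\}\le e^{-a^2/(2\Delta^2k)}.$$
The ball of radius $\Delta k$ about $X_t$ contains $X_{t+k}$ and has a 1-net with at most $(3\Delta k)^d$ points. If the displayed event fails at the net point nearest to $X_{t+k}$, then $D_I(X_t,X_{t+k})\le a+2$.

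Take $a=\epsilon k+y$ with $y\ge0$, and sum over the net and over $k$:
$$\Pr\Big\{\max_k\big[D_I(X_t,X_{t+k})-\epsilon k\big]>y+2\Big\}\le e^{-\epsilon y/\Delta^2}\sum_{k\ge1}(3\Delta k)^de^{-\epsilon^2k/(2\Delta^2)}\le C\epsilon^{-2d-2}e^{-\epsilon y/\Delta^2}.$$
Integrating over $y\ge\Lambda-2$ gives $\mathbb E\,\xi_t\le\epsilon$ when $C_0$ is large. ∎

## Appendix B – Proof of Lemma 3

We use induction on $k=|I|$ and write $D=D_I$. Take a plan attaining $D(u,v)$, with horizon $T\le2\|u-v\|$. If $T=0$, then $D(su,sv)\le s\|u-v\|=sD(u,v)$. Assume $T\ge1$.

**Base case.** If $I=\emptyset$, increments depend only on $(z,b)$. In state $z$, choose $b$ with probability $\frac1T\sum_{t<T}\Pr\{b(t)=b\mid z(t)=z\}$. The increments are then i.i.d. with mean $(\mathbb EX_T-u)/T$. Run this rule from $su$ for $\lfloor sT\rfloor$ slots. It is a mixture of plans, so
$$D(su,sv)\le s\|\mathbb EX_T-v\|+\Delta+d\Delta\sqrt{sT}.$$
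Now use $\|\mathbb EX_T-v\|\le D(u,v)$ and $\sqrt{sT}\le\epsilon sT+1/\epsilon$.

**Inductive step.** Let $k\ge1$. By Lemma 2, some sample path $x_0=u,\dots,x_T$ satisfies
$$\|x_T-v\|+\sum_{t<T}\xi_t\le D(u,v)+\epsilon T.\tag{1}$$
Fix this path. By the definition of $\xi_t$,
$$D(x_t,x_{t'})\le\epsilon(t'-t)+\Lambda+\xi_t\qquad(t<t').\tag{2}$$

*Step 1: cutting the path into episodes.* Put $\ell=\lceil\Lambda/\epsilon\rceil\le C\Lambda^2$ and $q^*(t)=\max_{n\in I}q_n(x_t)$. Set $t_0=0$. Let $t_i$ be the first $t\in[t_{i-1}+\ell,T)$ with $q^*(t)\le\epsilon(t-t_{i-1})$. If there is none, set $t_i=T$ and $P=i$, and stop.

Write $\tau_i=t_i-t_{i-1}$ and $\tau_0=0$. Then
$$q^*(t_{i-1}+g)>\epsilon g\qquad(\ell\le g<\tau_i),\tag{3}$$
$$\tau_i\ge\ell\quad\text{and}\quad q^*(t_i)\le\epsilon\tau_i\qquad(1\le i<P).\tag{4}$$
Define $\gamma_i=\epsilon(\tau_{i-1}+\tau_i)+\sum_{t_{i-1}\le t<t_i}\xi_t$.

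*Step 2: shrinking one episode.* We claim that for every $i$ and every $\alpha\in[0,1]$,
$$D(\alpha x_{t_{i-1}},\alpha x_{t_i})\le C\alpha\gamma_i+C\Lambda^{k+1}.\tag{5}$$
Write $\tau=\tau_i$, and measure time from $t_{i-1}$. Set
$$g_0=\min\{\tau,\max(\ell,\lceil\epsilon\tau\rceil)\},\qquad g_{j+1}=\min\{\tau,\ g_j+\lfloor\epsilon g_j/(2\Delta^2)\rfloor\},$$
stopping when $\tau$ is reached. By Lemma 1(a), the initial piece $[0,g_0]$ contributes at most $\alpha\Delta(\epsilon\tau+\ell)$.

If $g_j<\tau$, then $\epsilon g_j\ge\Lambda\ge2\Delta^2$, so the floor is at least $\epsilon g_j/(4\Delta^2)$. Since $g_0\ge\epsilon\tau$, there are at most $C\Lambda$ windows $[g_j,g_{j+1}]$.

Let $x,x'$ be the states at the ends of a window. By (3), some $n\in I$ has
$$q_n(x)>\epsilon g_j\ge2\Delta\|x-x'\|.$$
So Lemma 1(d) applies both to $(x,x')$ and to $(\alpha x,\alpha x')$. The induction hypothesis for $I\setminus\{n\}$ and (2) give
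$$D(\alpha x,\alpha x')\le C\alpha\big(\epsilon(g_{j+1}-g_j)+\xi_{t_{i-1}+g_j}\big)+C\Lambda^k.$$
Summing over the windows with Lemma 1(b) proves (5).

*Step 3: using only boundedly many episodes.* If $P\le2$, summing (5) gives (7) below. Suppose $P\ge3$. For $1\le i<P$, let $x_i^\circ$ be $x_{t_i}$ with the queues in $I$ set to zero. By (4), $\|x_i^\circ-x_{t_i}\|\le C\epsilon\tau_i$.

For $2\le i<P$, put $w_i=x^\circ_i-x^\circ_{i-1}$. Lemma 1(a),(c), together with (2) and $\Lambda\le\epsilon\tau_i$, gives $D(0,w_i)\le C\gamma_i$. Given $\alpha\ge0$, use this bound $\lfloor\alpha\rfloor$ times and use (5) for the fractional part. Lemma 1(a)–(c) yields
$$D(0,\alpha w_i)\le C\alpha\gamma_i+C\Lambda^{k+1}\qquad\text{for all }\alpha\ge0.\tag{6}$$
By Carathéodory's theorem for cones, the vector $s\sum_{i=2}^{P-1}(w_i,\gamma_i)\in\mathbb R^{d+1}$ equals $\sum_i\alpha_i(w_i,\gamma_i)$ for some $\alpha_i\ge0$, at most $d+1$ of them nonzero. Apply (6) to these terms:
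$$D(sx_1^\circ,sx^\circ_{P-1})\le Cs\sum_i\gamma_i+C\Lambda^{k+1}.$$
Now add (5) for the first and last episodes, and the cost of passing between $sx_{t_i}$ and $sx_i^\circ$ for $i=1,P-1$. We obtain
$$D(su,sx_T)\le Cs\sum_{i=1}^P\gamma_i+C\Lambda^{k+1}.\tag{7}$$
Finally, $\sum_i\gamma_i\le2\epsilon T+\sum_t\xi_t$ and $D(sx_T,sv)\le s\|x_T-v\|$. With (1) and $T\le2\|u-v\|$, this proves the lemma. ∎

## Appendix C – Proof of Theorem 1

**A good frame exists.** Fix a feasible policy with utility $f_{\rm av}$, and feed its actions to the virtual system from $0$. By induction $q\ge Q$, so the virtual rewards dominate the real mean rewards. Feasibility gives $\mathbb EW^h_{T,m}\le T\bar e_m$. Write $D=D_{\{1,\dots,N\}}$. By these facts and Lemma 2, we can choose $T\ge L$ with
$$\Psi(\mathbb EW_T/T)\ge f_{\rm av}-\epsilon,\qquad\mathbb E\,D(0,X_T)\le2\epsilon T.$$
The state $X_T$ takes finitely many values. By Carathéodory's theorem, the mean of $(X_T,D(0,X_T))$ is a convex combination $\sum_j\alpha_j(v_j,D(0,v_j))$ of at most $d+2$ of its values. Put $s_j=\alpha_jL/T$. Since $\|v_j\|\le\Delta T$, Lemma 3 gives
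$$\sum_jD(0,s_jv_j)\le C\epsilon L+C\Lambda^{N+1}\le C\epsilon L.$$
Run the plans attaining these distances one after another. Tasks left by an earlier plan can only increase later rewards, and they do not affect cost or resource use. By the clock coordinate, the total horizon is within $C\epsilon L$ of $L$. Truncating it, or padding it with action $0$, to length $L$ changes $W$ by at most $C\epsilon L$.

We have $\sum_js_jv_j=(L/T)\,\mathbb EX_T$. Also, $\Psi$ is $C$-Lipschitz and nondecreasing in the rewards. Hence $f_L\ge f_{\rm av}-C\epsilon$, and taking the supremum over policies,
$$f_L\ge f^*_{\rm av}-C\epsilon.\tag{8}$$

**Estimation errors.** Consider a plan found by backward induction, for either the true or the estimated data. By nonexpansiveness, its value functions $V_t$ are $(C/L)$-Lipschitz. Given $X_t$, the variable $V_{t+1}(X_{t+1})$ lies within $C/L$ of $V_{t+1}(X_t)$. Exchanging $\pi$ and $\hat\pi$ as the law of $z(t)$ therefore changes its conditional mean by at most $C\delta_z/L$. By telescoping, the value of the plan changes by at most $C\delta_z$.

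For fixed sequences of states and actions, replacing $(r,\bar e)$ by their estimates changes $\Psi(W_L/L)$ by at most $C(\delta_r+\delta_z)$. Apply both observations to the two optimal plans. It follows that the plan of $\mathtt{URAM}$, evaluated with the true data, satisfies
$$\mathbb E\,\Psi(W_L/L)\ge f_L-C(\delta_r+\delta_z).\tag{9}$$

**Queues.** The buffer bounds hold by the admission rule. By induction, $H_m$ is at least the unspent budget plus the arrivals so far in the current frame, because this sum never exceeds $2Lh_{\max}$. So the algorithm is feasible. Similarly $Q_n\ge q_n$ throughout each frame, because $q_n\le LA_{\max}$ and skipping only increases $Q_n$.

**Utility.** Suppose a slot is skipped for lack of resource $m$. Then its planned use of $m$ is at least $b_{\min}$, and the planned use up to and including that slot exceeds $E_m$. The number $S$ of skipped slots in a frame thus satisfies
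$$S\le\sum_m\big(1+(W^h_{L,m}-E_m)^+/b_{\min}\big).$$
After the first frame, $\mathbb E|E_m-L\bar e_m|\le h_{\max}\sqrt L$. In each frame, the real cost is at most $W^c_L$, and the real mean reward of queue $n$ is at least $W^r_{L,n}-r_{\max}S$. Skipping therefore lowers the utility of the frame's average rewards by at most $N\beta r_{\max}S/L$. The penalty in $\Psi$ covers this in expectation, up to $C/\sqrt L$. By Jensen's inequality,
$$f_{\rm av}\ge\mathbb E\,\Psi(W_L/L)-C/\sqrt L.\tag{10}$$
Combining (8)–(10) proves the utility bound. With exact estimates, (10) also gives $f^*_{\rm av}\ge f_L-C\epsilon$. ∎

## Appendix D – Counter Programs as Matching Systems

A *program* has $N\ge4$ counters, a margin $\sigma\in(0,1]$, and finitely many instructions. Instruction $j$ has

- a probability $\pi_j>0$, with $\sum_j\pi_j=1$;
- a prize $\rho_j\in\{0,1\}$;
- an increment $v_j\in([-2,\frac12]\cup\{1\})^N$, with $\sum_nv_{jn}+\rho_j\le2$;
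- a test set $Z_j\subseteq\{n:v_{jn}\le0\}$.

It is *enabled* at $x\in\mathbb R^N_+$ if $x+v_j\ge0$ and $x+v_j$ vanishes on $Z_j$. Unless stated otherwise, prizes are zero and test sets are empty.

**The system.** The states are the instructions. Let $M=2$, $A_n\equiv1$, $e_m\equiv N$ and $U_n(r)=r$. The actions are the 0/1 matrices with at most one nonzero row. With $\nu_{jn}=1-v_{jn}$, set
$$\mu_n(j,b)=b_{1n}+b_{2n}\big(\nu_{jn}+1_{[n\in Z_j]}\big),\qquad r_n(j,x)=\begin{cases}2\min(x,\nu_{jn}),&n\in Z_j,\\2x,&n\notin Z_j.\end{cases}$$
The cost is $0$ if $b=0$, is $2$ if row 1 is nonzero, and is $2-\sum_nv_{jn}-\sigma\rho_j$ if row 2 is nonzero. It is nonnegative and monotone in $b$. Positive service rates lie in $[\frac12,4]$, so the linear service bounds of [1] hold. All system bounds can be taken to depend only on $N$.

A slot *executes* $j=z(t)$ if row 2 is nonzero, and then $(v(t),\rho(t))=(v_j,\rho_j)$. Otherwise it *passes*, and $(v(t),\rho(t))=(0,0)$. Put $\nu_n(t)=1-v_n(t)$.

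The counters are $x(t)=Q(t)-R(t-1)\ge0$, with $R(-1)=0$. The *fault* in slot $t$ is $\varphi(t)=\sum_n\varphi_n(t)$, where
$$\varphi_n(t)=|\tilde\mu_n(t)-\nu_n(t)|+1-R_n(t-1).$$
For a given policy, fix a sequence of horizons along which $f_{\rm av}$ is attained and the expected time averages of faults and executions converge. Bars denote these limits. Put $f_0=2N-2$.

**Lemma 4.** Under every policy:

- (a) $f_{\rm av}\le f_0+\sigma\bar\rho-\bar\varphi/2$.
- (b) $|x_n(t+1)-x_n(t)-v_n(t)|\le\varphi_n(t)$. If slot $t$ executes $j$ and $\varphi(t)<1$, then $x(t+1)$ vanishes on $Z_j$.
- (c) Let $\Phi:\mathbb R_+^N\to\mathbb R_+$ be $G$-Lipschitz in $\ell_1$, with $G\ge1$. Let $B>1$ and $g\ge0$, and fix an instruction $j^*$. Suppose that whenever $j$ is enabled at $x$,
$$\Phi(x+v_j)-\Phi(x)\le-1_{[j=j^*]}+g\,1_{[\|x\|_1>B]}.$$
Then $j^*$ is executed at rate at most $3NG\bar\varphi+gQ_{\rm av}/(B-1)$. ◇

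*Proof.* (a) We have $x(t+1)=x(t)+R(t-1)-\tilde\mu(t)$. In every slot, $r_n-\tilde\mu_n=\nu_n-|\tilde\mu_n-\nu_n|$. Hence, for $b\ne0$,
$$\sum_nr_n-c+\|x(t+1)\|_1-\|x(t)\|_1=f_0+\sigma\rho(t)-\varphi(t).\tag{11}$$
For $b=0$ the left side equals $f_0+2-\varphi$, which is at most $f_0-\varphi/2$ because $\varphi\ge N\ge4$. Summing over slots gives (a).

(b) The first claim follows from the same recursion. For the second, let $n\in Z_j$. Then $\nu_{jn}\ge1$, so $\varphi<1$ implies $0<\tilde\mu_n<\nu_{jn}+1$. Thus queue $n$ was offered $\nu_{jn}+1$ and was emptied.

(c) We claim that in every slot,
$$\Phi(x(t+1))-\Phi(x(t))\le-1_{[j^*\text{ executed}]}+3NG\varphi(t)+g\,1_{[\|x(t)\|_1>B-1]}.$$
For a pass this follows from (b). For an execution with $\varphi\ge1$, it follows from $G(2N+\varphi)+1\le3NG\varphi$.

For an execution of $j$ with $\varphi<1$, put $\tilde x_n=-v_{jn}$ for $n\in Z_j$ and $\tilde x_n=\max(x_n(t),-v_{jn})$ otherwise. Then $j$ is enabled at $\tilde x$. By (b), $\|\tilde x-x(t)\|_1\le\varphi$ and $\|\tilde x+v_j-x(t+1)\|_1\le2\varphi$, which proves the claim. Now sum over $t$ and apply Markov's inequality, using $x\le Q$. ∎

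**Running a schedule.** After slot $0$, the operator keeps $H_1=H_2=N$ by replacing what it uses. With full admission in the previous slot, it can pass without fault using all of row 1. When state $j$ appears and $j$ is enabled, it can execute $j$ without fault using all of row 2.

In any state it can also make a *correction*, which is a pass with fault at most 2:

- To raise $x_n$ by $a\in[0,1]$, it admits $a$ tasks to queue $n$ in the previous slot and leaves that queue unserved.
- To lower $x_n$ by $a\le\min(1,x_n)$, it admits $1-a$ tasks to queue $n$ in the previous slot.

A *schedule* is a finite list of enabled instructions and corrections. The operator follows it, passing until each required state appears. Suppose a round returns the counters to their initial values, earns $K$ prizes, makes $K'$ corrections and has expected length $\tau$. By (11) and the renewal-reward theorem, repeating it gives bounded queues and
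$$f_{\rm av}\ge f_0+(\sigma K-2K')/\tau.\tag{12}$$

## Appendix E – Proof of Theorem 2

Take $\sigma=1$ and counters $a_0,\dots,a_{p+1}$ and $a_1',\dots,a_p'$. The instructions are:

- **Ticket:** add 1 to $a_0$. The prize is 1.
- **Work:** subtract 1 from every $a_i$ and add 1 to every $a_i'$.
- **Rewind$_i$**, for $1\le i\le p+1$: add 1 to $a_i$ and, if $i\le p$, subtract 1 from $a_i'$. Test $a_l$ and $a_l'$ for $1\le l<i$.

Ticket has probability $\lambda=1/(1+(p+2)^2)$, and each of the other $p+2$ instructions has probability $(p+2)\lambda$. By Lemma 4(a), $f^*_{\rm av}\le f_0+\lambda$. Implied constants in this appendix depend on $p$.

**Upper bound on backlog.** Fix an integer $m\ge2$ and put $K=m^p$. Let Block$(0)$ be one Work. For $1\le i\le p$, Block$(i)$ does the following:

1. Raise $a_i$ from $0$ to $m^{i-1}$ by corrections.
2. Repeat $m$ times: run Block$(i-1)$, then execute Rewind$_i$ $m^{i-1}$ times.
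3. Lower $a_i$ to $0$ by corrections.

By induction, Block$(i)$ contains $m^i$ Works and $2im^{i-1}$ corrections. It begins and ends with $a_l=a_l'=0$ for $1\le l\le i$. Its instructions are enabled provided $a_0$ and all $a_l$ with $l>i$ start at $m^i$ or more.

Initially, raise $a_0$ to $K$. A round executes Rewind$_{p+1}$ $K$ times and then runs Block$(p)$. Concurrently, it executes the first $K$ Tickets that appear outside correction slots. The round ends when both jobs are complete, and the counters are then restored.

Excluding correction slots, each job takes a time with mean $K/\lambda$ and variance $O(K)$. The round therefore has expected length $K/\lambda+O(\sqrt K+K/m)$. Since $p\ge2$, (12) gives $f_{\rm av}\ge f_0+\lambda-O(1/m)$, with all queues $O(m^p)$. Hence $f^*_{\rm av}=f_0+\lambda$ and $B^*(\epsilon)=O(\epsilon^{-p})$.

**Lower bound on backlog.** Suppose $f_{\rm av}\ge f^*_{\rm av}-\epsilon$ and $Q_{\rm av}<\infty$. Lemma 4(a) and $\bar\rho\le\lambda$ give $\bar\rho\ge\lambda-\epsilon$ and $\bar\varphi\le2\epsilon$.

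The counter $a_0$ rises by at most 1 per slot, so $a_0(T)^2\le2\sum_{t\le T}a_0(t)$. Thus $\mathbb E\,a_0(T)/T\to0$. By Lemma 4(b), Work has rate at least $\bar\rho-\bar\varphi\ge\lambda-3\epsilon$.

For a real $m>1$, put $\theta_i=m^{i-1}$ and $y_i=a_i+a_i'$, and define
$$\Phi=\sum_{i=1}^p\min(y_i/\theta_i,1)\,\min(a_{i+1},\theta_{i+1}).$$
This function is $2m$-Lipschitz. Enabled instructions act on it as follows.

- Ticket does not change $\Phi$.
- Rewind$_i$ preserves every $y_l$. It could change only term $i-1$, and that term is zero because $y_{i-1}=0$.
- Work preserves every $y_l$ and increases no term. Suppose also that $\|x\|_1\le\theta_{p+1}$. Since Work is enabled, $y_1\ge1=\theta_1$. Let $i\le p$ be the largest index with $y_i\ge\theta_i$. Then $1\le a_{i+1}\le\theta_{i+1}$, so term $i$ falls by 1.

Lemma 4(c), with $g=1$ and $B=m^p$, gives
$$\lambda-3\epsilon\le12Nm\epsilon+Q_{\rm av}/(m^p-1).$$
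Take $m=\lambda/(48N\epsilon)$. For small $\epsilon$, we get $Q_{\rm av}\ge\frac\lambda2(m^p-1)=\Omega(\epsilon^{-p})$. ∎

## Appendix F – Proof of Theorem 3

The previous program uses two counters per time scale. Here each scale has one counter of its own and borrows another from a lower scale. Three shared flags identify the borrower.

Let $k=N-4$, and let $\eta\in(0,1/8]$. The counters are $y_{-1},y_0,\dots,y_{k-1}$ and the flags $a_0,a_1,a_2$. Write $a_{[j]}=a_{j\bmod3}$. There are $2k+1$ equally likely instructions, where $1\le j\le k$:

- **Out$_j$:** add 1 to $y_{j-2}$ and to $a_{[j]}$. If $j<k$, subtract $1+\eta$ from $y_j$. Test $y_{j-1}$, all $y_i$ with $i<j-2$, and the other two flags.
- **Back$_j$:** subtract 1 from $y_{j-2}$ and from $a_{[j]}$, and add $\eta$ to $y_{j-1}$. If $j<k$, add 1 to $y_j$. Test all $y_i$ with $i<j-2$, and the other two flags.
- **Sell:** subtract 1 from $y_0$ and test all flags. The prize is 1.

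**Small backlog gives little gain.** Define $s_0=s_{k+1}=0$ and, recursively for $1\le j\le k$,
$$s_j=\min\Big(y_{j-2},\ a_{[j]}-\sum_{1\le l<j,\ l\equiv j\ (\mathrm{mod}\ 3)}s_l\Big)\ge0.$$
Put $\theta_i=\eta^{-i}/2$, and let
$$u_i=y_i-s_{i+2}+s_i+\eta s_{i+1}\quad(0\le i<k),\qquad\Phi=\sum_{i=0}^{k-1}(u_i-\theta_i)^+.$$
The function $2\Phi$ is $G$-Lipschitz for some $G\ge1$ that depends only on $N$.

Consider an enabled Out$_j$ or Back$_j$. Before and after it, the tests force $s_l=0$ whenever $l<j$ or $l\not\equiv j\pmod3$. So $s_j=\min(y_{j-2},a_{[j]})$, and it changes by $+1$ or $-1$ respectively. The differences $a_{[j]}-s_j$ and $y_{j-2}-s_j$ are unchanged. So are the counters $y_i$ with $i>j$, and hence all $s_l$ with $l>j$. The only $u_i$ that can change are therefore
$$u_{j-1}=y_{j-1}+\eta s_j\qquad\text{and, if }j<k,\qquad u_j=y_j+s_j.$$
This gives the following effects.

- Back$_j$ changes neither quantity.
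- Out$_j$ has $y_{j-1}=0$. Let $s'$ be the new value of $s_j$. Since $\theta_{j-1}=\eta\theta_j$, term $j-1$ of $\Phi$ rises by at most $\eta1_{[s'>\theta_j]}$. If $j<k$, then $u_j$ falls by $\eta$ and ends at $s'$ or more, so term $j$ falls by at least $\eta1_{[s'>\theta_j]}$. Thus $\Phi$ does not increase when $j<k$. When $j=k$, it rises by at most $\eta1_{[\|x\|_1>\theta_k-1]}$.
- Sell has all $s_l=0$ and $u_0=y_0\ge1$, so it lowers $\Phi$ by at least $1/2$.

Apply Lemma 4(c) to $2\Phi$, with $g=2\eta$ and $B=\theta_k-1$:
$$\bar\rho\le3NG\bar\varphi+2\eta Q_{\rm av}/(\theta_k-2).$$
Choose $\sigma=1/(6NG)$, which does not depend on $\eta$. By Lemma 4(a), every policy satisfies
$$f_{\rm av}\le f_0+\frac{2\sigma\eta\,Q_{\rm av}}{\theta_k-2}.\tag{13}$$

**Large backlog gives gain of order $\eta$.** Put $\kappa=\sigma/(8k)$, and choose an integer $m$ with $(1+\eta)^{-m}\le\kappa$. We define a procedure Clear$(j)$. It starts with the flags and all $y_i$, $i<j$, equal to zero. It ends with these counters and $y_j$ equal to zero.

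Clear$(0)$ executes Sell $\lfloor y_0\rfloor$ times and removes the remainder by one correction. For $1\le j<k$, Clear$(j)$ repeats the following $m$ times: set $n=\lfloor y_j/(1+\eta)\rfloor$, execute Out$_j$ $n$ times, execute Back$_j$ $n$ times, and call Clear$(j-1)$. It then removes what remains of $y_j$ by corrections.

All these instructions are enabled. Each repetition moves $\eta n$ from $y_j$ to $y_{j-1}$ and leaves at most $y_j/(1+\eta)+\eta$ in $y_j$. The final remainder is therefore at most $\kappa$ times the initial value of $y_j$, plus 2.

A round starts from zero, executes Out$_k$ $n_0$ times and Back$_k$ $n_0$ times, and calls Clear$(k-1)$. Put $Y=\eta n_0$, and let $n_0\to\infty$ with everything else fixed. The number of calls does not depend on $n_0$. At each level $j$, the initial values of $y_j$ over all calls sum to at most $Y$. So the round makes at most $k\kappa Y+O(1)$ corrections and earns at least $Y-k\kappa Y-O(1)$ prizes. For large $n_0$, the numerator in (12) is at least $\sigma Y/2$.

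Each level uses at most $Y/\eta=n_0$ pairs of Out and Back. Sales and corrections together number at most $Y+O(1)\le n_0$. Each of these at most $(2k+1)n_0$ moves takes at most $2k+1$ slots in expectation. Therefore
$$f^*_{\rm av}\ge f_0+\frac{\sigma\eta}{2(2k+1)^2}.\tag{14}$$

Given a small $\epsilon$, take $\eta=4(2k+1)^2\epsilon/\sigma$. By (14), every $\epsilon$-optimal policy has $f_{\rm av}\ge f_0+\epsilon$. Then (13) gives
$$Q_{\rm av}\ge\frac{\theta_k-2}{8(2k+1)^2}\ge c_N\epsilon^{-(N-4)}.\qquad∎$$

## Appendix G – Proof of Theorem 4

It is undecidable whether a deterministic two-register machine halts from zero registers [14]. We may assume that every transition changes the control state, that the initial and halting states differ, and that the registers are cleared before halting.

Use one counter for each register and one counter, called a *place*, for each control state. Take $\sigma=1/4$ and the following equally likely instructions:

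- **Start:** add 1 to the initial place, and test every other counter.
- **A transition from state $i$ to state $i'$:** move one unit from place $i$ to place $i'$, and apply the register increment or decrement, if any. Test all places except $i'$. For a zero branch, also test the register.
- **Halt:** subtract 1 from the halting place, and test every counter. The prize is 1.

At $x=0$, only Start is enabled. Executing Start when a unit is already in the initial place leads to a configuration where only Start is ever enabled again. So a sequence of enabled instructions from $0$ can contain Halt if and only if the machine halts.

If the machine halts, its computation gives a round with one prize and no corrections. By (12), $f^*_{\rm av}>f_0$.

Suppose it does not halt, and let $t_1<t_2$ be consecutive slots that execute Halt under some policy. We claim that $\sum_{t=t_1}^{t_2}\varphi(t)\ge1$. Otherwise, Lemma 4(b) gives $x(t_1+1)=0$. It also shows that the integer vectors $\hat x(t)=\sum_{t_1<t'<t}v(t')$ satisfy
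$$\|\hat x(t)-x(t)\|_1<1\qquad(t_1<t\le t_2+1).$$
Hence $\hat x(t)\ge0$, and $\hat x_n(t)=0$ whenever $x_n(t)=0$. By Lemma 4(b) again, the instructions executed in $(t_1,t_2]$ form an enabled sequence from $0$ that ends in Halt. This is a contradiction.

Each slot belongs to at most two such intervals, so $\bar\rho\le2\bar\varphi$. Lemma 4(a) now gives $f_{\rm av}\le f_0$ for every policy. Thus $f^*_{\rm av}>f_0$ if and only if the machine halts. ∎
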